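\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\def\var{\mathrm{var}}
\def\real{\mathbb R}
\def\indep{\perp\!\!\!\perp}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Bias and Variance Rates\\ of Matching Estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main asymptotic theorem of Luo and Zhu (2017) states that matching on a $d$-dimensional score has bias $O(n^{-2/d})$ and variance $O(n^{-\min\{1,6/d\}})$. We give a short proof that treats the original covariates, the propensity score and the reduced covariates together, for any fixed number of matches. Deleting one subject shows that the variance is $O(n^{-1})$ in every dimension. Reflecting one integral gives the order of the bias, with no separate analysis of the boundary. The bias bound needs regularity of the score, which the original proof uses but the original statement omits. Without it the statement is false, and we give counterexamples for all three scores.

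\vspace{3mm}
\noindent{\bf Key words and phrases:} Causal inference; Dimension reduction; Efron--Stein inequality; Matching; Nearest neighbors
\end{abstract}

\section{Introduction}

Matching estimates a causal effect by replacing each missing potential outcome with the outcomes of similar subjects from the other treatment group. Similarity is measured through a score, which is a function of the covariates, and the accuracy of the estimator depends on the dimension of that score \citep{abadie2006}. \citet{luo2017} proposed scores obtained from sufficient dimension reduction. Their Theorem 3, the subject of this article, compares the resulting orders of bias and variance with those for the original covariates and the propensity score.

Their proof computes the joint density of two matching discrepancies and expands its difference from the product of the marginals. The closest later results, due to \citet{viel2025} and \citet{liu2026}, obtain the order of the bias by separating the matching balls that lie inside the support from those that reach its boundary.

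In this article, both kinds of calculation are avoided. For the variance, deleting a subject affects only the subjects matched to it, and overlap alone keeps their number small. For the bias, the probability that a subject at $z+h$ is chosen as a match for a subject at $z$ is an even function of $h$. This holds exactly, at every sample size and also at the boundary. Apart from elementary facts, the only result we quote is the Efron--Stein inequality.

One qualification is needed. We prove the variance assertions of the theorem in a stronger form under the original assumptions. The bias assertions are false under those assumptions. We prove them at the stated rates after making explicit the regularity on which the original proof relies.

Section 2 reviews the theorem and the earlier proofs. Section 3 reduces the three estimators to one, and Section 4 proves the rates. Section 5 gives the counterexamples, which play no part in that proof, and Section 6 closes with some remarks.

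\section{A review of literature}

\subsection{Matching in the potential outcomes framework}

Consider $n$ independent copies of $(X,T,Y(0),Y(1))$, where $X\in\real^p$, $T\in\{0,1\}$, and only $(X,T,Y(T))$ is observed. As any statement about variances presupposes, $E\{Y(T)^2\}<\infty$. The target is $\mu=E\{Y(1)-Y(0)\}$, and ignorability is assumed throughout:
\begin{equation}\label{eq:ig}
Y(t)\indep T\mid X,\qquad t=0,1.
\end{equation}
Let $\pi(X)=P(T=1\mid X)$. Let $\beta_t\in\real^{p\times r(t)}$ be a basis of the central subspace, the smallest subspace for which $Y(t)\indep X\mid X'\beta_t$. As in the original theorem, $\pi$ and $\beta_t$ are known.

Fix $m\ge1$ and, for each $t$, a score. For a subject $i$ with $T_i\ne t$, let $J(i)$ consist of the $m$ subjects of group $t$ whose scores are nearest to its own in Euclidean distance. Impute $Y_i(t)$ by $m^{-1}\sum_{j\in J(i)}Y_j(t)$. The estimator of $\mu$ is the difference between the two completed sample means. It is denoted by $\hat\mu_X$, $\hat\mu_\pi$ or $\hat\mu_r$ when the score is $X$, $\pi(X)$ or $X'\beta_t$, respectively.

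Two conventions complete the definition. If group $t$ has fewer than $m$ members, $J(i)$ is the whole group and the divisor remains $m$. Ties in distance, which can arise for $\pi(X)$, go to the smaller value of $|U_j-U_i|$, where $U_1,\ldots,U_n$ are independent uniform labels, independent of the data. Randomization of this kind is standard \citep{devroye1994}.

The assumptions of \citet{luo2017} are the following.

\begin{assumption}\label{as:1}
$X$ has a Lebesgue density and compact support. Each $E\{Y(t)\mid X=x\}$ is twice differentiable in $x$, with a Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{as:2}
For some $\tau>0$, $\tau<\pi(X)<1-\tau$ almost surely.
\end{assumption}

\begin{assumption}\label{as:3}
For some $\tau>0$, $P(T=t\mid X'\beta_t)>\tau$ almost surely for $t=0,1$.
\end{assumption}

Put $d^*=p$, $1$ and $\max\{r(0),r(1)\}$ for $\hat\mu=\hat\mu_X$, $\hat\mu_\pi$ and $\hat\mu_r$, respectively. Their Theorem 3 asserts that
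\begin{equation}\label{eq:claim}
E(\hat\mu)-\mu=O(n^{-2/d^*}),\qquad \var(\hat\mu)=O(n^{-\min\{1,6/d^*\}}).
\end{equation}
For $\hat\mu_X$ and $\hat\mu_\pi$ it uses Assumptions \ref{as:1} and \ref{as:2}. For $\hat\mu_r$ it uses Assumptions \ref{as:1} and \ref{as:3}, together with the linearity condition that $E(X\mid X'\beta_t,T)$ is affine in $X'\beta_t$ within each group.

\subsection{Earlier proofs and tools}

The original proof is written for $\hat\mu_X$ and $m=1$. It expands the covariate density to first order with a bounded coefficient, and it treats the limiting law of the matching discrepancy as uniform over the support. The first step needs a Lipschitz density. The second needs a lower bound on the mass of small balls, which in \citet{abadie2006} comes from a convex support and a density bounded away from zero. Neither property follows from Assumption \ref{as:1}. For the other scores, these properties and the smoothness of the regression are needed on the scale of the score.

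For Lipschitz densities bounded away from zero and suitably shaped supports, \citet[Theorem 4]{viel2025} bound the second moment of the conditional bias by $O(n^{-\min\{3,4/p\}})$ when $m$ is fixed. For imputation with one match on a convex support, \citet[Theorems 1 and 2]{liu2026} show that the conditional bias has mean $O(n^{-2/p})$ and variance $O(n^{-1-2/p})$. The latter bound is finer than (\ref{eq:claim}) requires, and its proof separates the variation due to the recipients, the donors and the number of donors. Both papers, like \citet{abadie2006}, cancel the linear term of the bias by averaging over directions. Our reflection is a form of the same idea.

The ingredients of our variance argument are also known. The cones come from \citet{stone1977}, and \citet{guo2023} combine them with a Bernoulli comparison to control how often a subject is matched. The Efron--Stein inequality is applied to a nearest neighbor statistic by \citet{devroye2018}, and to matching without replacement by \citet{jin2026}. We use it in the following form \citep[Theorem 3.1]{boucheron2013}. If $W,W_1,\ldots,W_n$ are square integrable functions of independent variables $\xi_1,\ldots,\xi_n$, and $W_j$ does not depend on $\xi_j$, then
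\begin{equation}\label{eq:es}
\var(W)\le\sum_{j=1}^nE(W-W_j)^2 .
\end{equation}
We also use that a sum $B$ of independent Bernoulli variables with means $q_i$ satisfies
\begin{equation}\label{eq:bin}
P(B<m)\le2^mE(2^{-B})=2^m\prod_i(1-q_i/2)\le2^me^{-E(B)/2}.
\end{equation}

\section{Matching based on a general score}

Fix $t$. Write $Y=Y(t)$ and $D=I(T=t)$, let $Z\in\real^d$ be the score, and put $g(Z)=E(Y\mid Z)$. We call the subjects with $D=1$ donors. Under Assumption \ref{as:1} and the relevant one of Assumptions \ref{as:2} and \ref{as:3}, each of the three scores satisfies
\begin{equation}\label{eq:red}
P(D=1\mid Z)\ge\tau,\qquad E(Y\mid Z,D)=g(Z),\qquad |g|\le G
\end{equation}
for a constant $G$. The first property is immediate. The third holds because $E(Y\mid X)$ is continuous on a compact set. For the second, (\ref{eq:ig}) gives $E(Y\mid Z,D)=E\{E(Y\mid X)\mid Z,D\}$. When $Z$ is $X$ or $X'\beta_t$, the inner expectation is a function of $Z$. When $Z=\pi(X)$, we have $D\indep X\mid Z$, since $P(D=1\mid X)$ is a function of $Z$. In either case $D$ can be dropped from the conditioning.

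Let $K_j$ be the number of nondonors $i$ with $j\in J(i)$, so that $K_j=0$ unless $j$ is a donor. The completed sample mean, which estimates $\theta=E(Y)$, is
\begin{equation}\label{eq:theta}
\hat\theta=\frac1n\sum_{i=1}^n\Big\{D_iY_i+\frac{1-D_i}{m}\sum_{j\in J(i)}Y_j\Big\}
=\frac1n\sum_{j=1}^n\Big(1+\frac{K_j}{m}\Big)D_jY_j .
\end{equation}
Each $\hat\mu$ is a difference of two such means, and $\var(A-B)\le2\var(A)+2\var(B)$. It is therefore enough to bound the bias and the variance of $\hat\theta$.

\section{Asymptotic study}

Let $S$ be the support of $Z$, which is compact, and let $\Delta$ be its diameter. Define
\[
F(z,r)=P(D=1,\ \|Z-z\|\le r),\qquad Q(dz)=P(D=0,\ Z\in dz).
\]
The next assumption supplies the regularity discussed in Section 2.2. It is used only for the bias.

\begin{assumption}\label{as:4}
For each $t$, $P(D=1,\ Z\in dz)=f(z)\,dz$ for a function $f$ that vanishes off $S$, and there is a constant $L$ such that
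\begin{itemize}
\item[(a)] $f\le L$, and $F(z,r)\ge r^d/L$ for $z\in S$ and $0\le r\le\Delta$;
\item[(b)] $\int|f(z+h)-f(z-h)|\,Q(dz)\le L\|h\|$ for $h\in\real^d$;
\item[(c)] $|g(y)-g(z)-a(z)'(y-z)|\le L\|y-z\|^2$ for $y,z\in S$, where $a$ is measurable and $\|a\|\le L$.
\end{itemize}
\end{assumption}

This covers the usual setting, in which $S$ is convex, $f$ is Lipschitz and bounded away from zero on $S$, and $g$ has a Lipschitz gradient. There, (c) is Taylor's theorem, and (a) holds because the ball of radius $r$ about $z$ contains the subset $z+(r/\Delta)(S-z)$ of $S$. For (b), the total variation of $f$ along any line is at most $\Lambda=2\sup f+\Delta\,\mathrm{Lip}(f)$. Hence $|f(z+h)-f(z-h)|$ integrates to at most $2\Lambda\|h\|$ along each line parallel to $h$, and to zero if the line misses $S$. Since $Q$ has a density bounded by $\sup f/\tau$, Fubini's theorem gives (b).

\begin{thm}\label{thm:main}
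Suppose that (\ref{eq:ig}) and Assumption \ref{as:1} hold. Let $\hat\mu$ be $\hat\mu_X$ or $\hat\mu_\pi$ under Assumption \ref{as:2}, or $\hat\mu_r$ under Assumption \ref{as:3}. Then, for every fixed $m$,
\begin{itemize}
\item[(1)] $\var(\hat\mu)=O(n^{-1})$;
\item[(2)] if the score satisfies Assumption \ref{as:4}, $E(\hat\mu)-\mu=O(n^{-2/d^*})$.
\end{itemize}
\end{thm}

\begin{proof}
(1) Let $\xi_j=(Z_j,U_j,D_j,Y_j)$. We first show that
\begin{equation}\label{eq:K}
E(K_j^2\mid\xi_j)\le C(d,m,\tau).
\end{equation}
Condition on $\xi_j$ and on all the scores and labels. Partition $\real^d\setminus\{0\}$ into finitely many cones, in each of which any two vectors make an angle of less than $60^\circ$. For each cone, list the subjects $i$ with $Z_i-Z_j$ in that cone by increasing $\|Z_i-Z_j\|$. Put the subjects $i\ne j$ with $Z_i=Z_j$ into two further lists, according to the sign of $U_i-U_j$, by increasing $|U_i-U_j|$.

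Every subject prefers each earlier member of its list to $j$ as a match. For the last two lists this is the rule for ties. For the others, if $u$ and $v$ lie in one cone and $\|u\|\le\|v\|$, then
\[
\|v-u\|^2<\|v\|^2+\|u\|^2-\|u\|\|v\|\le\|v\|^2 .
\]
Thus, if at least $k$ members of a list are matched to $j$, its first $k$ members include fewer than $m$ donors. The $D_i$, $i\ne j$, are conditionally independent with means at least $\tau$, so by (\ref{eq:bin}) this has probability at most $2^me^{-\tau k/2}$. As the number of lists depends only on $d$, (\ref{eq:K}) follows.

Let $W$ be $n\hat\theta$ with each $Y_j$ replaced by $g(Z_j)$. By (\ref{eq:red}), $W$ is the conditional mean of $n\hat\theta$ given all the $(Z_i,U_i,D_i)$, and under this conditioning the errors $\varepsilon_j=Y_j-g(Z_j)$ are independent and centered. Let $W_j$ be $W$ computed without subject $j$. In the first sum of (\ref{eq:theta}), this deletion removes the term $i=j$ and replaces or removes one match in $K_j$ other terms. Hence $|W-W_j|\le G(1+2K_j/m)$. By the law of total variance, (\ref{eq:es}) and (\ref{eq:K}),
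\[
\var(n\hat\theta)\le\sum_{j=1}^nE\{(1+K_j/m)^2D_j\varepsilon_j^2\}+G^2\sum_{j=1}^nE(1+2K_j/m)^2=O(n).
\]

(2) By (\ref{eq:red}) and (\ref{eq:theta}),
\[
E(\hat\theta)-\theta=E\Big[\frac{1-D_1}{m}\sum_{j\in J(1)}\{g(Z_j)-g(Z_1)\}\Big]+O(e^{-\tau n/2}).
\]
The remainder comes from samples with fewer than $m$ donors and is bounded by (\ref{eq:bin}). Suppose that subject $1$ is a nondonor at $z$ and subject $j$ is a donor at $z+h$. Since the donors have a density, ties have probability zero. So $j\in J(1)$ exactly when fewer than $m$ of the other $n-2$ subjects are donors within distance $\|h\|$ of $z$, which has probability
\[
w(z,\|h\|)=P\big[\mathrm{Binomial}\{n-2,F(z,\|h\|)\}<m\big].
\]
Summing over $j$ gives
\begin{equation}\label{eq:bias}
E(\hat\theta)-\theta=\frac{n-1}{m}\iint_{\|h\|\le\Delta}\{g(z+h)-g(z)\}f(z+h)\,w(z,\|h\|)\,dh\,Q(dz)+O(e^{-\tau n/2}).
\end{equation}
By (a) and (c), $\{g(z+h)-g(z)\}f(z+h)$ differs from $a(z)'h\,f(z+h)$ by at most $L^2\|h\|^2$. Because $w$ is even in $h$, the integral of this linear term is unchanged when the term is replaced by
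\[
\tfrac12\,a(z)'h\,\{f(z+h)-f(z-h)\}.
\]
By (b), the absolute value of this expression has $Q$-integral at most $L^2\|h\|^2/2$. Finally, (a) and (\ref{eq:bin}) give $w\le2^m\exp\{-(n-2)\|h\|^d/(2L)\}$ for all $z\in S$. The main term of (\ref{eq:bias}) is therefore bounded in absolute value by
\[
2^{m+1}L^2\,n\int_{\real^d}\|h\|^2\exp\{-(n-2)\|h\|^d/(2L)\}\,dh=O(n^{-2/d}),
\]
as the substitution $h=(n-2)^{-1/d}u$ shows.
\end{proof}

Part (1) implies every variance bound in (\ref{eq:claim}) and improves it when $d^*>6$. \citet{luo2017} conjectured the order $n^{-1}$ for smooth regression functions, and the proof shows that bounded ones suffice. Neither part uses the linearity condition.

\section{Counterexamples}

We now show that Assumption \ref{as:4} cannot simply be omitted. The argument reuses (\ref{eq:bias}), whose derivation needed only (\ref{eq:red}) and the existence of $f$.

\begin{thm}\label{thm:counter}
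Fix $m\ge1$.
\begin{itemize}
\item[(1)] For every $p\ge1$, there is a model satisfying (\ref{eq:ig}) and Assumptions \ref{as:1} and \ref{as:2} in which $n^{2/p}|E(\hat\mu_X)-\mu|\to\infty$.
\item[(2)] There is a model with $p=2$ and $r(0)=r(1)=1$, satisfying (\ref{eq:ig}), Assumptions \ref{as:1}--\ref{as:3} and the linearity condition, in which $n^2|E(\hat\mu)-\mu|\to\infty$ for both $\hat\mu_\pi$ and $\hat\mu_r$.
\end{itemize}
\end{thm}

\begin{proof}
(1) For $|s|<1$, define
\[
\begin{array}{lll}
\phi(s)=1-|s|, & \pi(s)=(2-s)/4, & \mbox{if } p\le2,\\[1mm]
\phi(s)=|s|^{-1/2}, & \pi(s)=(2-\mathrm{sign}\,s)/4, & \mbox{if } p\ge3 .
\end{array}
\]
Let $X=(V_1,\ldots,V_p)'$ have density proportional to $\phi(x_1)/\pi(x_1)$ on $(-1,1)^p$, and let the propensity score be $\pi(V_1)$. Put $Y(t)=tV_1+(2+V_1)\eta$, where $\eta$ is standard normal and independent of $(X,T)$. The stated assumptions hold.

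For $t=0$ we have $g=0$, so there is no bias. For $t=1$ we have $g(z)=z_1$, $f(z)=\kappa\phi(z_1)$ on the cube for a constant $\kappa>0$, and $Q(dz)=\{1/\pi(z_1)-1\}f(z)\,dz$. Let $\bar h$ be $h$ with its first coordinate negated. Pairing $h$ with $\bar h$ in (\ref{eq:bias}) gives $\mu-E(\hat\mu_X)=\int b_n\,dQ+O(e^{-\tau n/2})$, where
\[
b_n(z)=\frac{n-1}{m}\int_{h_1>0}h_1\{f(z+\bar h)-f(z+h)\}\,w(z,\|h\|)\,dh .
\]
Since $\phi$ is even, $b_n$ is odd in $z_1$, and so
\[
\int b_n\,dQ=\int_{z_1>0}b_n(z)f(z)\Big\{\frac1{\pi(z_1)}-\frac1{\pi(-z_1)}\Big\}dz .
\]

Fix $z$ in the open cube with $z_1>0$. The integrand defining $b_n(z)$ is nonnegative, because $|z_1-h_1|<z_1+h_1$ and $\phi$, extended by zero, is nonincreasing in $|s|$. For a lower bound we may thus keep only $\|h\|\le\rho=\{n\phi(z_1)\}^{-1/p}$. On this range, for all large $n$,
\[
f(z+\bar h)-f(z+h)\ge\kappa h_1|\phi'(z_1)|,\qquad w\ge\{1-F(z,\rho)\}^{n-2}\ge(1-C/n)^{n-2},
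\]
where $C$ does not depend on $z$. Hence $b_n(z)\ge c\,n|\phi'(z_1)|\rho^{p+2}$ for all large $n$, with $c>0$ not depending on $z$. By Fatou's lemma, for some $c_1>0$,
\[
\liminf_{n\to\infty}n^{2/p}\{\mu-E(\hat\mu_X)\}\ge c_1\int_0^1|\phi'(s)|\,\phi(s)^{-2/p}\Big\{\frac1{\pi(s)}-\frac1{\pi(-s)}\Big\}ds .
\]
The integrand is at least $2s(1-s)^{-2/p}$ when $p\le2$, and equals $\frac43s^{1/p-3/2}$ when $p\ge3$. The integral is infinite in both cases.

(2) Take $\pi(s)=(2-s)/4$, and let $X=(V_1,V_2)'$ have density proportional to $1/\pi(x_1)$ on $\{|x_1|+|x_2|\le1\}$. Generate $T$ and $Y(t)$ as above. The law of $Y(t)$ given $X$ depends only on $V_1$, and its variance $(2+V_1)^2$ determines $V_1$. Both central subspaces are therefore spanned by $(1,0)'$. Assumptions \ref{as:1}--\ref{as:3} hold, and the linearity condition follows from $E(V_2\mid V_1,T)=0$.

The vector $(V_1,T,Y(0),Y(1))$ follows the model of part (1) with $p=1$. As $\pi$ is affine and nonconstant, both $\hat\mu_\pi$ and $\hat\mu_r$ coincide with matching on $V_1$, and part (1) applies.
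\end{proof}

In the last model, $X$ has a convex support, on which its density is smooth and bounded away from zero. Regularity of the covariates is thus no substitute for regularity of the score, since a projection can have a density that vanishes at the boundary.

\section{Discussion}

The two halves of the theorem rest on different features of the model. The variance needs overlap, a bounded regression function and a second moment, and the dimension enters only through a constant. The bias needs regularity of the score. Assumption \ref{as:4}(b) treats the jump of the density at the boundary like any other variation of the density, which is why the boundary needs no argument of its own. We do not claim that Assumption \ref{as:4} is the weakest possible. See \citet{viel2026} for rates when densities may approach zero.

As in the original theorem and its proof, the score and the metric are fixed. A fixed Mahalanobis distance is covered by a linear change of the score. If the score is estimated from the same sample, deleting one subject moves all the scores, and a further argument would be required.

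\end{document}
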